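# One Reliable Region Suffices: Provable Progressive Purification for Instance-Dependent Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning (PLL), each example comes with a set of candidate labels that hides the true one. Progressive purification is built on the idea that a tiny reliable region can be enlarged until the whole classifier is learned, but its analysis assumes that every retrained model obeys a pointwise error bound. In this paper, the idea is proved without any assumption on the learner. We consider $c$-class linear classifiers with non-degenerate classes, features whose density is within a bounded factor of the Gaussian density on $\mathbb R^d$, and arbitrary instance-dependent candidate sets with a known ambiguity bound below one. Suppose that one region is given in which one label is a candidate noticeably more often than a false label can be. Then an approach named SPROUT, i.e. Seeded PROgressive pUrificaTion, learns all classes to error $\epsilon$ in time $(dn)^{O(\log n)}$, where $n$ bounds $c$, $1/\epsilon$ and the parameters of the assumptions. For statistical query algorithms, we also prove that both the region and the progression are needed. Without the region, $\exp(c^{\Omega(1)})$ resources are required to reach 1% accuracy. With the region, the same holds for algorithms limited to $c^{\Omega(1)}$ adaptive rounds.

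## 1 Introduction

Partial label learning (PLL) asks for a multi-class classifier when annotators supply only sets of candidate labels (Cour et al., 2011). In the instance-dependent setting, the false candidates may depend on the features in an unknown way (Xu et al., 2021). If every false label is included with probability at most some $\gamma<1$, called the *ambiguity degree*, then polynomially many examples determine a linear classifier (Liu & Dietterich, 2014). The difficulty is computational. Even for Gaussian features, the known general methods take time exponential in the number of classes, and there is evidence that this is unavoidable (Diakonikolas et al., 2025).

Xu et al. (2023) suggested a way forward with their method POP. One begins in a small region where the model can be trusted, removes false candidates there, retrains, and repeats on a larger region. Their guarantee uses infinitely many examples and postulates an inequality, their Eq. (1), that controls the pointwise error of each retrained model. No learner is shown to satisfy it. It has therefore remained open whether a tiny reliable region really makes a hard PLL problem tractable.

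In this paper, we show that it does for linear classifiers on near-Gaussian features. The region may have any shape, may carry an inverse-polynomial fraction of the data, and may lie deep inside a single class. The contributions are as follows:

- We prove that one reliable region for a class suffices to learn that class in quasi-polynomial time. No model of the candidate generation process is needed beyond a known bound $\gamma<1$.
- We prove that, if every class has a non-negligible high-margin part, the same region suffices to learn **all** classes. In particular, it is enough that an inverse-polynomial fraction of the examples be unambiguous, even if an adversary takes them all from one class. It is also enough to hold a classifier whose accuracy noticeably exceeds $\gamma$.
- We prove that statistical query (SQ) algorithms cannot do without the reliable region, and cannot compress its enlargement into few rounds.

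## 2 Related Work

In this section, we review the theory of purification and then the computational results closest to ours.

Consistent PLL methods were first developed for instance-independent generation processes (Lv et al., 2020; Feng et al., 2020). For the instance-dependent case, Xu et al. (2023) adapted the pure level sets that Zhang et al. (2021) had introduced for label noise. The idea of growing a reliable region is theirs. Both analyses assume an accuracy property of the retrained model and give no bound on running time.

On the computational side, polynomial regression handles general noise under Gaussian features in time $d^{\mathrm{poly}(c/\epsilon)}$ (Kalai et al., 2008; Klivans et al., 2008). Diakonikolas et al. (2025) proved an SQ lower bound of $d^{\Omega(c)}$ for PLL with Gaussian features, an inverse-polynomial ambiguity gap and target error $O(1/c)$. Diakonikolas et al. (2026a) learn linear classifiers under log-concave features in polynomial time, with error $\tilde O(c\cdot\mathrm{opt})+\epsilon$ when an opt fraction of labels is wrong. This is vacuous at a constant noise rate. They also allow labels to be withheld, but then guarantee accuracy only on the labeled part of the distribution.

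One of our subroutines is a form of reliable learning of a halfspace. Related problems were studied by Diakonikolas et al. (2024; 2026b), and the latter work also treats intersections of halfspaces. Our subroutine follows the guess-and-rotate scheme of Diakonikolas et al. (2022; 2024), which builds on localization (Awasthi et al., 2017) and on shifting the Gaussian. What we add is the enlargement argument, within a class and from one class to the next.

Our lower bounds use the hidden-direction method of Diakonikolas et al. (2017). The bound without a reliable region is a variant of the planted two-dimensional construction of Diakonikolas et al. (2025), included so that the comparison holds at constant ambiguity. Daniely & Feldman (2019) showed that distribution-free SQ learning of halfspaces needs interaction, and asked for bounds on multiple rounds. We give such a bound for PLL.

## 3 Proposed Method

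### 3.1 Preliminaries

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, $d\ge2$. The symbols $\mathbb E$ and $\|\cdot\|$ denote expectation and $L^2$ norm under $\mu$, and $|\cdot|$ is the Euclidean norm. The target is
$$h^\star(x)=\arg\max_{j\in\mathcal Y}s_j(x),\qquad \mathcal Y=\{1,\dots,c\},$$
where the $s_j$ are unknown, distinct affine functions. Class $j$ occupies the polytope $C_j=\{s_j\ge s_l\text{ for all }l\}$. Null sets, including ties, are ignored. The learner receives i.i.d. examples $(x,S)\sim\mathcal D$ with $S\subseteq\mathcal Y$. We write $\xi^j(x)=\Pr(j\in S\mid x)$.

**Assumption 1 (Features).** The law of $x$ has an unknown density $\rho$ with respect to $\mu$, with $1/\Lambda\le\rho\le\Lambda$.

**Assumption 2 (Candidates).** For a known $\theta\in(0,1)$ and some $\sigma>0$, we have $\xi^j(x)\ge\theta+\sigma$ if $j=h^\star(x)$, and $\xi^j(x)\le\theta-\sigma$ otherwise.

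In *standard PLL*, $h^\star(x)\in S$ always, and every false label has $\xi^j(x)\le\gamma<1$. Assumption 2 then holds for each $\theta\in(\gamma,1)$. The assumption also allows $h^\star(x)$ to be missing from $S$. The law of $S$ given $x$ is otherwise arbitrary.

**Assumption 3 (Non-degenerate classes).** For every $j$, $\|s_j\|\le1$ and $\mu(s_j\ge\max_{l\ne j}s_l+\beta)\ge\beta$.

**Definition 1 (Seed).** An *$\alpha$-seed* is a label $j$ and a set $K$, given by a membership test, such that
$$\mathbb E_{\mathcal D}\big[\mathbf 1_K(x)\,(\mathbf 1[j\in S]-\theta)\big]\ge\alpha .$$

Any subset of $C_j$ with probability at least $\alpha/\sigma$ is a seed. A seed need not be pure, and its strength can be checked from partial labels alone.

The learner knows the parameters $\Lambda,\sigma,\beta,\alpha$. For target error $\epsilon$, put
$$n=\max\{2,\ c,\ \Lambda,\ 1/\sigma,\ 1/\beta,\ 1/\alpha,\ 1/\epsilon\}.$$
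Running time counts real arithmetic operations, random draws, examples and membership tests.

### 3.2 Overview

Define the *signal* of label $j$ and the *value* of a set by
$$g_j=\rho\,(\xi^j-\theta)/\Lambda,\qquad V_j(K)=\mathbb E[g_j\mathbf 1_K].$$
Values can be estimated from data, and a seed has value at least $\alpha/\Lambda$. With $\delta=\sigma/\Lambda^2$,
$$|g_j|\le1,\qquad g_j\ge\delta\ \text{ on }C_j,\qquad g_j\le-\delta\ \text{ outside }C_j. \tag{1}$$

SPROUT combines three operations. *Purification* replaces any set of positive value by a polytope that has few constraints, almost the same value, and almost no mass outside $C_j$. *Enlargement* adds a thin shell along one facet. We show that some shell has noticeably positive value until $C_j$ is nearly exhausted. *Crossing* starts a new class. We show that some shell of a finished class lies almost entirely inside a single unfinished class, and is therefore a new seed.

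The reason is that a useful shell of width $r$ has mass of order $r$, while its impure part lies near two different hyperplanes and has mass of order $r^2$. Purification resets the impurity after every step, so errors do not accumulate.

### 3.3 The SPROUT Approach

A polytope is always written as $P=\{\ell_1\ge0,\dots,\ell_m\ge0\}$, where the constraints $\ell_f$ are affine and have unit norm $\|\ell_f\|=1$. Its *relaxations* and *shells* are
$$P^r=\{\ell_f\ge-r\text{ for all }f\},\qquad B(P,f,r)=P^r\cap\{\ell_f<0\}.$$
For $r>0$, the shells are disjoint from $P$ and cover $P^r\setminus P$.

Let $N\ge\max\{10^7,(c/\delta)^2\}$. Appendix A.1 constructs a procedure $\mathrm{Purify}_j$ that runs in time $(dN)^{O(\log N)}$. Given any set $K$, it returns, with high probability, a polytope $P$ with at most $60(c/\delta)\log N\le N$ constraints such that
$$\mu(P\setminus C_j)\le N^{-25},\qquad V_j(P)\ge V_j(K)-3N^{-25}. \tag{2}$$
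In Algorithm 1, $\hat V_j$ is an estimate of $V_j$ to within $N^{-25}$.

> **Algorithm 1: SPROUT**
>
> **Input:** examples from $\mathcal D$, a seed $(j,K)$, and the parameters above.
>
> 1. Set $M=10^6n^5$, $N=2M^{30}$ and $J=\emptyset$.
> 2. Set $P=\mathrm{Purify}_j(K)$.
> 3. While some shell $B=B(P,f,N^{-18})$ has $\hat V_j(B)\ge N^{-24}/2$, replace $P$ by $\mathrm{Purify}_j(P\cup B)$.
> 4. Set $P_j=P$ and add $j$ to $J$. If $J=\mathcal Y$, stop.
> 5. Find $i\in J$, $j\notin J$ and a shell $K=B(P_i,f,M^{-19})$ with $\hat V_j(K)\ge M^{-29}/2$. Go to step 2.
>
> **Output:** the classifier $h$ that returns the first $j$ with $x\in P_j$, or label 1 if there is none.

We first show that a reliable region grows to fill its own class.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $N\ge\max\{10^7,(c/\delta)^2\}$, and $V_j(K)\ge2/N$. With probability at least $1-1/N$, steps 2 and 3 finish in time $(dN)^{O(\log N)}$, and every polytope they produce has at most $60(c/\delta)\log N$ constraints and satisfies $\mu(P\setminus C_j)\le N^{-25}$. The last one also satisfies $\mu(C_j\setminus P)\le1/N$.*

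The proof is given in Appendix A.2. Apart from (1), it uses only that $C_j$ is an intersection of at most $c$ halfspaces. We then show that reliability spreads to all the other classes.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that one $\alpha$-seed is given. With probability at least $0.99$, SPROUT uses $(dn)^{O(\log n)}$ examples and time, and outputs $h$ with*
$$\Pr_{\mathcal D}[h(x)\ne h^\star(x)]\le\epsilon .$$

The proof is given in Appendix A.3. Theorem 2 reduces learning the whole classifier to finding a single seed. Two sources of seeds are especially natural.

**Corollary 1.** *Consider standard PLL with a known ambiguity bound $\gamma<1$, under Assumptions 1 and 3. Replace $1/\sigma$ by $1/(1-\gamma)$ in the definition of $n$. Then $h^\star$ can be learned to error $\epsilon$ in time $(dn)^{O(\log n)}$, with probability at least $0.98$, in each of the following cases:*

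*(a) $\Pr_{\mathcal D}[|S|=1]\ge\alpha$.*

*(b) The learner is given a classifier $h_0$ and a set of probability at least $\alpha$ on which $h_0$ has accuracy at least $\gamma+\alpha$.*

The proof is given in Appendix A.4. In case (a), the unambiguous examples may all carry the same label, so that training on them alone yields a constant classifier. Case (b) describes a warm-up model and the region where it is confident. It also shows that any accuracy noticeably above the ambiguity degree can be raised to $1-\epsilon$.

## 4 Further Analysis

An SQ algorithm (Kearns, 1998) submits functions $\chi(x,S)\in[-1,1]$ and receives their means up to a tolerance $\tau$. It uses $r$ *rounds* if it submits them in $r$ batches, each chosen from the earlier answers.

SPROUT accesses the data only by estimating means. It is thus an SQ algorithm whose number of queries $Q$ and inverse tolerance $1/\tau$ are $(dn)^{O(\log n)}$. It can also reuse one dataset throughout. Indeed, fix its random choices and round each empirical answer to a multiple of $\tau/2$. Only $O(1/\tau)^Q$ queries can then arise, so $O(Q\tau^{-2}\log(1/\tau))$ examples answer all of them by Hoeffding's inequality.

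The next theorem shows that the two main features of the method are both necessary.

**Theorem 3.** *For every sufficiently large integer $R$, there are two families of standard PLL problems with $\gamma=2/3$ that satisfy Assumptions 1 and 3 with $\Lambda=2$, $d=O(R^3)$ and $\beta=\Omega(c^{-2})$. Consider any SQ algorithm making at most $e^R$ queries of tolerance $e^{-R}$. In each case below, on a random member of the family and with suitable valid answers, its error is at least $0.99$ with probability $1-o(1)$:*

*(a) In the first family, $c=2R(2R+1)$. No seed is given, and the number of rounds is unrestricted.*

*(b) In the second family, $c=R^8+2$. A fixed, known halfspace is an $\Omega(1)$-seed for every member, and the algorithm uses at most $R/100$ rounds.*

The proof is given in Appendix A.5. With an inverse-polynomial seed and enough rounds, Theorem 2 solves both families using only $\exp(O(\log^2R))$ resources.

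The logarithmic exponent in Theorem 2 is also necessary for SQ algorithms in the generality of Assumption 2. Diakonikolas et al. (2022) consider Gaussian halfspaces with constant Massart noise and a minority class of probability $\Theta(\epsilon)$. They show that excess error $\epsilon$ requires tolerance $d^{-\Omega(\log(1/\epsilon))}$ or $2^{d^{\Omega(1)}}$ queries. This is the case $c=2$ of our model, with $S$ the noisy label, and the whole space is a seed for the majority class. This argument does not apply to standard PLL, where the true label is never missing.

## 5 Conclusion

In this paper, the principle behind progressive purification is proved for non-degenerate linear classifiers on near-Gaussian features. One reliable region for one label reduces the cost of instance-dependent PLL to quasi-polynomial, whereas SQ algorithms without such a region need $\exp(c^{\Omega(1)})$ resources. The enlargement can require polynomially many rounds.

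The guarantees concern SPROUT and do not apply to neural network training or to POP itself. The constants are far from practical, and generation processes with ambiguity degree one are not covered. It remains open whether polynomial time is possible in standard PLL, and whether the result extends to log-concave features.

## A Appendix

We use two classical inequalities.

- **Log-concavity** (Prékopa, 1973). For convex sets $A,A'$ and $t\in(0,1)$, we have $\mu((1-t)A'+tA)\ge\mu(A')^{1-t}\mu(A)^t$.
- **Isoperimetry** (Borell, 1975). If $\mu(A)=\Phi(a)$, where $\Phi$ is the standard normal distribution function, then the Euclidean $r$-neighborhood of $A$ has measure at least $\Phi(a+r)$.

### A.1 Details of Eq. (2)

Call $G:\mathbb R^d\to[-1,1]$ *observable* if, for every computable $\psi$ with $\|\psi\|\le1$, we can estimate $\mathbb E[G\psi]$ to within $\tau$ using $\mathrm{poly}(1/\tau)$ examples and Gaussian draws. The signal $g_j$ is observable, because
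$$\mathbb E[g_j\psi]=\mathbb E_{\mathcal D}\big[\psi(x)(\mathbf 1[j\in S]-\theta)/\Lambda\big]$$
and the variable on the right has second moment at most one. Truncating $\psi$ at $\pm2/\tau$ turns this into a statistical query.

Known functions into $[-1,1]$ are observable. Observability is preserved by averaging, by multiplying by such a function, and by integrating out a known direction. Failure probabilities below can be reduced at logarithmic cost. We take them small enough for a union bound and condition on success.

In Lemmas 1 and 2, let $0<\zeta\le10^{-4}$ and $T=2\sqrt{\log(1/\zeta)}$. Then $T\ge6$, and a standard normal variable exceeds $T$ with probability at most $\zeta^2$.

**Lemma 1 (Finding a direction).** *Let $G$ be observable with $\mathbb EG\ge\zeta$. Suppose that $G\le0$ on $\{u\cdot x>T\}$ for an unknown unit vector $u$. In time $(d/\zeta)^{O(\log(1/\zeta))}$, one can produce a unit vector $v$ such that $u\cdot v\ge1/50$ with probability at least $\zeta^{O(1)}$.*

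*Proof.* Put $p_0=\zeta^{210}$ and $\nu=p_0^3/2$. Let $Y,Z$ be independent standard Gaussian vectors, and let $\tilde G(y)=\mathbb E_ZG((y+Z)/\sqrt2)$. Since $\tilde G\le1$ and $\mathbb E\tilde G\ge\zeta$, we have $\mu(\tilde G\ge3\zeta/4)\ge\zeta/4$. If $u\cdot y>3T$, the integrand is positive only when $u\cdot Z<-T$, so $\tilde G(y)\le\zeta^2$.

Passing from $G$ to $\tilde G$ multiplies the Hermite coefficients of degree $k$ by $2^{-k/2}$. By estimating those of degree $O(\log(1/\zeta))$, we obtain a polynomial $\pi$ with $\|\pi-\tilde G\|\le\zeta\sqrt\nu/4$. Let
$$A=\{\pi\ge\zeta/2\},\qquad A'=A\cap\{u\cdot x>3T\}.$$
Chebyshev's inequality gives $\mu(A)\ge\zeta/4-\nu$ and $\mu(A')\le\nu$.

Write $A_y=\{z:(y+z)/\sqrt2\in A\}$, and define $A'_y$ likewise. The algorithm draws $y\sim\mu$ and estimates $m_y=\mathbb E[Z\mathbf 1_{A_y}(Z)]$ by sampling, to Euclidean accuracy $p_0$. It outputs $v=-\hat m_y/|\hat m_y|$, or any unit vector if $\hat m_y=0$.

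The vectors $X=(Y+Z)/\sqrt2$ and $X'=(Y-Z)/\sqrt2$ are independent. Hence the event
$$X\in A,\qquad u\cdot X\ge-T,\qquad u\cdot X'\ge10T$$
has probability at least $(\zeta/4-\nu-\zeta^2)e^{-51T^2}\ge2p_0$. It implies $u\cdot Y\ge6T$ and $Z\in A_Y$. Therefore $\Pr[u\cdot Y\ge6T,\ \mu(A_Y)\ge p_0]\ge p_0$. Markov's inequality gives $\Pr[\mu(A'_Y)>p_0^2]\le p_0/2$. So, with probability at least $p_0/2$,
$$u\cdot y\ge6T,\qquad a:=\mu(A_y)\ge p_0,\qquad\mu(A'_y)\le p_0^2 .$$

For such $y$, every $z\in A_y\setminus A'_y$ has $u\cdot z\le3\sqrt2T-6T\le-T$. Applying Cauchy–Schwarz on $A'_y$,
$$-u\cdot m_y\ge T(a-p_0^2)-p_0\ge Ta/2 .$$
Jensen's inequality applied to the Gaussian moment generating function gives $|m_y|\le a\sqrt{2\log(1/a)}\le11Ta$. The estimation error is at most $Ta/4$, so $u\cdot v\ge1/48$. ∎

**Lemma 2 (Finding a cut).** *Let $G$ be observable and non-positive outside an unknown halfspace $H$. In time $(d/\zeta)^{O(\log(1/\zeta))}$, one can list halfspaces, with $\mathbb R^d$ allowed, so that with high probability some listed $\hat H$ satisfies*
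$$\mu(\hat H\setminus H)\le\zeta,\qquad\mathbb E[G\mathbf 1_{\hat H^c}]\le\zeta. \tag{3}$$

*Proof.* A trial starts from $\hat w=\pm e_1$, with a random sign. It repeats the following steps $\lceil2\cdot10^4\log(1/\zeta)\rceil+1$ times.

1. Draw $b'$ uniformly from the grid $(\zeta^2\mathbb Z\cap[-T,T])\cup\{\infty\}$. List $\hat H=\{\hat w\cdot x\le b'\}$.
2. Run the algorithm of Lemma 1 on the function $G'(z)=\mathbb E_{t\sim N(0,1)}[G(t\hat w+z)\mathbf 1[t>b']]$ on $\hat w^\perp$. Let $v$ be its output.
3. Draw $\vartheta$ uniformly from $\zeta^3\mathbb Z\cap[0,\pi/2]$. Replace $\hat w$ by $\hat w\cos\vartheta+v\sin\vartheta$.

Let $H=\{w\cdot x\le b\}$ with $|w|=1$. Consider an iteration with $w\cdot\hat w\ge0$, which holds initially with probability at least $1/2$. Write $w=\hat w\cos\varphi+u\sin\varphi$, where $u\perp\hat w$ is a unit vector and $\varphi\in[0,\pi/2]$. Write $x=t\hat w+z$ with $z\perp\hat w$. Let $b^*\in[-\infty,\infty]$ be the supremum of those $t$ with $t\cos\varphi+T\sin\varphi\le b$. With probability $\zeta^{O(1)}$, $b'$ is the least grid point that is at least $b^*$. Suppose so.

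A point outside $H$ with $t\le b^*$ has $u\cdot z>T$. Each gap of the grid, including the two tails, has normal measure at most $2\zeta^2$. Thus $\mu(\hat H\setminus H)\le3\zeta^2\le\zeta$. Moreover,
$$H\setminus\hat H\subseteq\{u\cdot z<-T\}\cup\{b-2T\sin\varphi<w\cdot x\le b\},$$
so $\mathbb E[G\mathbf 1_{\hat H^c}]\le\mu(H\setminus\hat H)\le\zeta^2+T\sin\varphi$.

Suppose that (3) fails. Then $\mathbb EG'=\mathbb E[G\mathbf 1_{\hat H^c}]>\zeta$, and hence $\sin\varphi>\zeta^2$. Points with $t>b'$ and $u\cdot z>T$ lie outside $H$, so $G'\le0$ on $\{u\cdot z>T\}$. By Lemma 1, $u\cdot v\ge1/50$ with probability $\zeta^{O(1)}$.

With a further probability $\zeta^{O(1)}$, the new $\hat w$ is within angle $\zeta^3$ of the projection of $w$ onto $\mathrm{span}(\hat w,v)$. In that case $w\cdot\hat w\ge0$ still holds, and the new angle satisfies
$$\sin\varphi'\le\sqrt{1-50^{-2}}\,\sin\varphi+\zeta^3\le(1-10^{-4})\sin\varphi .$$

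If every draw is favorable, then $\sin\varphi>\zeta^2$ cannot persist to the last iteration, so (3) holds at some iteration. A trial therefore succeeds with probability $\zeta^{O(\log(1/\zeta))}$. Repeating trials proves the lemma. ∎

**Lemma 3 (Trimming).** *Let $C$ be an intersection of at most $c$ halfspaces. Let $\omega:\mathbb R^d\to[0,1]$ be known, $\lambda\in(0,1]$ and $\eta\in(0,1/2]$. Let $G$ be observable, with $0\le G\le\omega$ on $C$ and $-\omega\le G\le-\lambda\omega$ outside $C$. In time $(dc/(\lambda\eta))^{O(\log(c/(\lambda\eta)))}$, one can find, with high probability, a polytope $P$ with $m=\lceil(c/\lambda)\log(2/\eta)\rceil$ constraints such that*
$$\mathbb E[G\mathbf 1_P]\ge\mathbb EG-\eta,\qquad\mathbb E[|G|\mathbf 1_{P\setminus C}]\le\eta .$$

*Proof.* Let $\zeta=\min\{10^{-4},\eta/(10m)\}$. Write
$$U(P)=\mathbb E[G\mathbf 1_P],\qquad I(P)=\mathbb E[|G|\mathbf 1_{P\setminus C}]=U(P\cap C)-U(P).$$
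Start from $P=\mathbb R^d$ and repeat the following $m$ times. Apply Lemma 2 to $\mathbf 1_P(G+\lambda\omega)/2$, which is non-positive outside $C$. Estimate $U(P\cap\hat H)$ to within $\zeta$ for each listed $\hat H$, and replace $P$ by the intersection with the largest estimate.

Some halfspace $H$ defining $C$ has $\mathbb E[\omega\mathbf 1_{P\setminus H}]\ge I(P)/c$. For the corresponding $\hat H$, (3) gives
$$U(P\cap\hat H)-U(P)\ge\lambda\,\mathbb E[\omega\mathbf 1_{P\setminus\hat H}]-2\zeta\ge\lambda I(P)/c-3\zeta .$$
The selected cut thus increases $U$ by at least $\lambda I(P)/c-5\zeta$. It cannot increase $U(P\cap C)$, since $G\ge0$ on $C$. So the new value of $I$ is at most $(1-\lambda/c)I(P)+5\zeta$.

After $m$ steps, $I\le e^{-m\lambda/c}+5\zeta c/\lambda\le\eta$. The total decrease of $U$ is at most $5m\zeta\le\eta$. ∎

To define $\mathrm{Purify}_j(K)$, put $\zeta=N^{-25}$, and let $\omega=1$ on $K$ and $\omega=\zeta$ elsewhere. Apply Lemma 3 with $C=C_j$, $G=\omega g_j$, $\lambda=\delta$ and $\eta=\delta\zeta^2$. The number of constraints is at most $60(c/\delta)\log N$. Since $|G|\ge\delta\zeta$, we obtain $\mu(P\setminus C_j)\le\zeta$. Consequently,
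$$V_j(P)\ge V_j(P\cap C_j)-\zeta\ge\mathbb E[G\mathbf 1_P]-\zeta\ge\mathbb EG-2\zeta\ge V_j(K)-3\zeta .$$
This proves (2).

### A.2 Proof of Theorem 1

For unit affine functions, let $\sin(\ell,\ell')$ be the sine of their angle in $L^2(\mu)$. It equals $\|\ell-\ell'\|\,\|\ell+\ell'\|/2$ and satisfies the triangle inequality.

**Lemma 4 (Thin slabs).** *Let $\ell,\ell'$ be unit affine functions, $r>0$ and $0<\kappa\le1$.*

*(a) $\mu(|\ell|\le r)\le3r$.*

*(b) If $\sin(\ell,\ell')\ge\kappa$, then $\mu(|\ell|\le r,\ |\ell'|\le r)\le20r^2/\kappa$.*

*(c) If $\|\ell-\ell'\|\le\kappa$, then $\mu(\ell\ell'\le0)\le4\sqrt\kappa$.*

*Proof.* (a) The law of $\ell$ is $N(b,1-b^2)$ for some $|b|\le1$. Its density on $[-0.4,0.4]$ is at most $0.7$. Indeed, if $|b|\le0.8$, the standard deviation is at least $0.6$. Otherwise the interval is at distance at least $0.4$ from the mean, and the density there is at most $1/(0.4\sqrt{2\pi e})$. This proves (a) for $r\le0.4$, and larger $r$ is trivial.

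(b) Let $\ell,\ell''$ be an orthonormal basis of the span of $\ell,\ell'$. The event implies $|\ell|\le r$ and $|\ell''|\le2r/\kappa$. After a rotation of this basis, one element has no constant term and is independent of the other. Hence the density of $(\ell,\ell'')$ is at most $0.7/\sqrt{2\pi}$ on the disc of radius $0.4$. If $r\le\kappa/6$, the rectangle lies in that disc and has area $8r^2/\kappa$. If $r>\kappa/6$, use (a).

(c) The event implies $|\ell|\le|\ell-\ell'|$. By (a) and Chebyshev's inequality at level $\sqrt\kappa$, its measure is at most $3\sqrt\kappa+\kappa$. ∎

**Lemma 5 (Relaxation).** *Let $Q$ have at most $m$ constraints and $\mu(Q)\ge a$. Let $\ell$ be a unit affine function with $\mu(Q\cap\{\ell<0\})\le\zeta<a/4$. Put $\Gamma=12m/a^{3/2}$. Then, for every $r>0$,*
$$\mu(Q^r\cap\{\ell<-\Gamma r\})\le\zeta .$$

*Proof.* Let $A'$ be the set in question. Put $r_0=a/(6m)$ and $A=Q^{-r_0}\cap\{\ell\le2/\sqrt a\}$. Lemma 4(a) and Chebyshev's inequality give $\mu(A)\ge a-3mr_0-a/4=a/4$.

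Take $t=r/(r+r_0)$, so that $(1-t)r=tr_0$. Since $\Gamma r_0=2/\sqrt a$, we have $(1-t)A'+tA\subseteq Q\cap\{\ell<0\}$. By log-concavity, $\min\{\mu(A'),\mu(A)\}\le\zeta$. As $\mu(A)>\zeta$, the claim follows. ∎

**Lemma 6 (Enlargement).** *Let $N$ be as in Theorem 1. Suppose that $P$ has at most $N$ constraints and*
$$\mu(P\cap C_j)\ge1/N,\qquad\mu(C_j\setminus P)\ge1/N,\qquad\mu(P\setminus C_j)\le N^{-25}.$$
*Then $V_j(B(P,f,N^{-18}))\ge N^{-24}$ for some $f$.*

*Proof.* Put $r=N^{-18}$ and $\kappa=N^{-5}$, and let $\ell'_i$ be the constraints of $C_j$. Call a constraint $\ell_f$ of $P$ *settled* if $\|\ell_f-\ell'_i\|\le\kappa$ for some $i$. We never have $\|\ell_f+\ell'_i\|\le\kappa$, because Lemma 4(c) would then give $\mu(P\cap C_j)\le4\sqrt\kappa<1/N$. Hence an unsettled constraint has $\sin(\ell_f,\ell'_i)\ge\kappa/2$ for every $i$.

Let $\varphi(t)$ be the measure of the points of $C_j$ at which all settled constraints are at least $0$ and all unsettled ones are at least $-t$. This function is log-concave, and $\varphi(0)=\mu(P\cap C_j)$. By Lemma 4(c) and Chebyshev's inequality,
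$$\varphi(2N)\ge\mu(C_j)-4N\sqrt\kappa-\frac{N}{4N^2}\ge\varphi(0)+\frac1{2N}.$$
Log-concavity now gives
$$\varphi(r)\ge\varphi(0)\Big(1+\frac1{2N}\Big)^{r/(2N)}\ge\varphi(0)+\frac r{8N^3}.$$
The added points lie in shells of unsettled constraints. One such shell $B=B(P,f,r)$ therefore has $\mu(B\cap C_j)\ge N^{-22}/8$.

A point of $B\setminus C_j$ violates some $\ell'_i$. The points of $B$ with $\ell'_i<-N^3r$ have measure at most $N^{-25}$, by Lemma 5 with $\Gamma=12N^{5/2}\le N^3$. The other points of $B$ violating $\ell_i'$ have $|\ell_f|,|\ell'_i|\le N^3r$. By Lemma 4(b), they have measure at most $40N^{11}r^2=40N^{-25}$.

Summing over $i$ gives $\mu(B\setminus C_j)\le41N^{-24}$. By (1) and $\delta\ge1/N$,
$$V_j(B)\ge N^{-23}/8-41N^{-24}\ge N^{-24}. \qquad ∎$$

We can now prove Theorem 1. By (2), step 2 gives $V_j(P)\ge1/N$. Shells are disjoint from $P$, so each pass through step 3 increases $V_j(P)$ by at least $N^{-24}/2-4N^{-25}\ge N^{-24}/4$. There are thus at most $4N^{24}$ passes. Throughout, (2) holds and $\mu(P\cap C_j)\ge V_j(P)\ge1/N$. At termination every shell has value below $N^{-24}$, so Lemma 6 forces $\mu(C_j\setminus P)<1/N$. ∎

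### A.3 Proof of Theorem 2

**Lemma 7 (Crossing).** *Suppose that Assumptions 1–3 hold, $M=10^6n^5$, and $\emptyset\ne J\subsetneq\mathcal Y$. For each $i\in J$, let $P_i$ have at most $M$ constraints and $\mu(P_i\triangle C_i)\le M^{-30}$. Then $V_j(B(P_i,f,M^{-19}))\ge M^{-29}$ for some $i\in J$, $j\notin J$ and $f$.*

*Proof.* Note that $c,1/\beta,1/\delta\le M$. Put $r=M^{-19}$ and $t=r/(12M^4)$.

*Distinct boundaries are not nearly parallel.* By Assumption 3, each score is at distance at least $\beta^{3/2}$ from the convex hull of the others. In a triangle formed by three scores, the shortest altitude has its foot on the opposite side. So all altitudes are at least $\beta^{3/2}$, while all sides are at most $2$. With $\ell_{il}=(s_i-s_l)/\|s_i-s_l\|$, we obtain, for distinct $i,l,l'$,
$$\|s_i-s_l\|\ge M^{-3/2},\qquad\sin(\ell_{il},\ell_{il'})\ge M^{-2}. \tag{4}$$

*Some shell meets a new class.* The function $D=\max_{l\notin J}s_l-\max_{i\in J}s_i$ is $2$-Lipschitz. Assumption 3 gives $\mu(D\le0)\ge\beta$ and $\mu(D\le t)\le1-\beta$. Isoperimetry and the inequality $\Phi'\ge\sqrt{2/\pi}\min\{\Phi,1-\Phi\}$ then give $\mu(0<D\le t)\ge t/(3M)$. Hence, for some $i\in J$ and $j\notin J$, the set
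$$E=\{x\in C_j:s_j(x)-s_i(x)\le t\}$$
has measure at least $t/(3M^3)=M^{-26}/36$.

By (4), $E\subseteq C_i^{\,tM^{3/2}}$. Apply Lemma 5 to $Q=C_i$ and each constraint of $P_i$, with $\Gamma=12M^{5/2}$. It gives $\mu(E\setminus P_i^r)\le M^{-29}$. Also $\mu(E\cap P_i)\le M^{-30}$. Therefore some shell $B=B(P_i,f,r)$ satisfies
$$\mu(B\cap C_j)\ge M^{-27}/40. \tag{5}$$

*This shell contains little else.* Consider any $l\ne i$ with $\sin(\ell_f,\ell_{il})\ge M^{-2}/2$. On $C_l$ we have $\ell_{il}\le0$. Apply Lemma 5 to $Q=P_i$ with $a=1/(2M)$, so that $\Gamma\le M^3$. Together with Lemma 4(b), this gives
$$\mu(B\cap C_l)\le M^{-30}+40M^2(M^3r)^2=41M^{-30}. \tag{6}$$

By (5), inequality (6) fails for $l=j$. Hence $\sin(\ell_f,\ell_{ij})<M^{-2}/2$. By (4) and the triangle inequality, (6) then holds for every $l\notin\{i,j\}$. Finally, $\mu(B\cap C_i)\le M^{-30}$, because $B$ is disjoint from $P_i$. By (1),
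$$V_j(B)\ge M^{-28}/40-41M^{-29}\ge M^{-29}. \qquad ∎$$

We prove Theorem 2 by induction on $|J|$. The initial seed has value at least $n^{-2}\ge2/N$. Whenever step 2 starts from a set of value at least $2/N$, Theorem 1 yields $P_j$ with
$$\mu(P_j\triangle C_j)\le2/N=M^{-30}$$
and with at most $60n^4\log(2M^{30})\le M$ constraints. If $J\ne\mathcal Y$, Lemma 7 shows that step 5 finds a shell. Any shell it accepts has value at least $M^{-29}/2-N^{-25}\ge2/N$, so the induction continues.

After $c$ stages, $h=h^\star$ outside $\bigcup_j(P_j\triangle C_j)$. This set has probability at most $\Lambda cM^{-30}\le\epsilon$ under $\mathcal D$. The total failure probability is below $0.01$. Since $N=n^{O(1)}$, the running time is $(dn)^{O(\log n)}$. ∎

### A.4 Proof of Corollary 1

(a) Take $\theta=(1+\gamma)/2$ and $\sigma=(1-\gamma)/2$. By estimation, find $j$ with $\Pr[S=\{j\}]\ge\alpha/(2c)$. The function $W=\rho\Pr(S=\{j\}\mid x)/\Lambda$ is observable, takes values in $[0,1]$, and vanishes outside $C_j$. Its mean is at least $a=\alpha/(2c\Lambda)$.

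Apply Lemma 3 with
$$G=W/2+ag_j/4,\qquad\omega=1,\qquad\lambda=a\delta/4,\qquad\eta=\lambda a\delta/16 .$$
Since $\mathbb EG\ge a/4$, the output has $\mu(P\cap C_j)\ge a/8$ and $\mu(P\setminus C_j)\le\eta/\lambda$. Thus $V_j(P)\ge a\delta/16=n^{-O(1)}$, and Theorem 2 applies.

(b) Take $\theta=\gamma+\alpha/2$ and $\sigma=\alpha/2$, and let $K$ be the given set. Since $h^\star(x)\in S$,
$$\sum_j\mathbb E_{\mathcal D}\big[\mathbf 1_{K\cap\{h_0=j\}}(x)\,(\mathbf 1[j\in S]-\theta)\big]\ge\alpha^2/2 .$$
Estimating the summands identifies an $\alpha^2/(4c)$-seed, and Theorem 2 applies. ∎

### A.5 Proof of Theorem 3

Throughout, $R$ is sufficiently large, and $\mathsf h_m$ is the normalized Hermite polynomial of degree $m$.

**Lemma 8 (Hidden direction).** *Let $x'\sim N(0,I_{R^2})$, a random variable $o$, and a uniform unit vector $v$ be independent. Let $F(z,o)$ have second moment at most $R^{20}$ for $z\sim N(0,1)$, and suppose that its Hermite expansion in $z$ contains only degrees at least $R$. Then, for every fixed $\chi(x',o)\in[-1,1]$,*
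$$\Pr_v\Big[\big|\mathbb E_{x',o}[\chi\,F(v\cdot x',o)]\big|>e^{-2R}\Big]\le e^{-4R}.$$

*Proof.* Let $\chi_m(o)$ be the Hermite coefficient tensors of $\chi$ in $x'$. Then $\mathbb E_{x'}[\chi\,\mathsf h_m(v\cdot x')]=\langle\chi_m,v^{\otimes m}\rangle$ and $\sum_m|\chi_m|^2\le1$. Let $v'$ be an independent copy of $v$. For $m\ge R$,
$$\mathbb E_v\langle\chi_m,v^{\otimes m}\rangle^2\le|\chi_m|^2\,\big|\mathbb E_vv^{\otimes2m}\big|=|\chi_m|^2\big(\mathbb E_{v,v'}(v\cdot v')^{2m}\big)^{1/2}\le|\chi_m|^2(2/R)^{R/2}.$$
Here we used $\mathbb E_{v,v'}(v\cdot v')^{2m}\le\mathbb E_{v,v'}(v\cdot v')^{2R}\le(2R/R^2)^R$. By Cauchy–Schwarz, the correlation in the statement has second moment at most $R^{20}(2/R)^{R/2}\le e^{-8R}$. Markov's inequality finishes the proof. ∎

In both families, the labels are $0,\dots,c-1$ with $c\le p(p+1)$ for an integer $p$. The annotator picks a modulus $q\in\{p,p+1\}$ and reports all labels congruent to $h^\star(x)$ modulo $q$. We encode this set by $(q,a)$, where $a$ is the residue. A false label is reported for at most one modulus. So $\gamma=2/3$ is valid whenever each modulus has conditional probability at most $2/3$.

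Let $\mathcal D_\varnothing$ be the law in which $x\sim\mu$ is independent of $(q,a)$, the modulus $q$ is uniform, and $a$ is uniform modulo $q$. For a classifier $h$, define
$$\chi_h=\mathbf 1[h(x)\equiv a\pmod q].$$
Its mean under $\mathcal D_\varnothing$ is at most $1/p$. Under the true law, it equals one whenever $h$ is correct.

We fix the algorithm's random choices. If an answer prescribed below is invalid, the oracle returns the true mean instead. We show that this happens with probability $o(1)$.

**Part (a).** Let $p=2R$ and $c=p(p+1)$. Split $x\sim\mu$ into two blocks $x_1,x_2\in\mathbb R^{R^2}$, and put $z_k=v_k\cdot x_k$ for independent uniform unit vectors $v_1,v_2$. Take
$$s_j=z_1\cos(2\pi j/c)+z_2\sin(2\pi j/c),$$
and choose $q$ uniformly. The classes are equal sectors. The middle half of a sector, outside the unit disc, has measure $\Omega(1/c)$ and margin $\Omega(c^{-2})$. This verifies Assumption 3.

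The density of $\mathcal D$ relative to $\mathcal D_\varnothing$ is $1+F$, where $F=q\mathbf 1[h^\star\equiv a]-1$. For fixed $(q,a)$, the function $F$ depends only on the polar angle, has mean zero, and is invariant under a rotation of order $c/q\ge2R$. It is therefore orthogonal to all polynomials in $(z_1,z_2)$ of degree below $2R$. So it splits into two orthogonal parts, with Hermite degrees at least $R$ in $z_1$ and in $z_2$ respectively.

Apply Lemma 8 to each part, conditioning on the other direction. Except with probability $2e^{-4R}$, the means of a fixed query under $\mathcal D$ and $\mathcal D_\varnothing$ differ by at most $2e^{-2R}$.

Answer every query by its mean under $\mathcal D_\varnothing$. The queries and the output $h$ are then independent of $v_1,v_2$. A union bound over the queries and $\chi_h$ shows that, with probability $1-o(1)$, all answers are valid and $h$ has accuracy at most $1/p+e^{-R}$.

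**Part (b).** We arrange the classes in a chain whose boundaries tilt toward new hidden directions as one moves along it.

*The classifier.* Put
$$L=R^7,\qquad c=RL+2,\qquad p=R^4,\qquad\Delta=8/R,\qquad\tau=1/(2R^2).$$
Write $x=(t,x_0,\dots,x_R)$ with $t\in\mathbb R$ and $x_k\in\mathbb R^{R^2}$. Put $z_k=v_k\cdot x_k$ for independent uniform unit vectors $v_k$, and $z_k=0$ for indices out of range. Let $\lambda$ be the continuous function that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is linear in between. For $0\le i\le RL$ and $0\le j<c$, define
$$\psi_i=-4+\frac{i\Delta}L+\tau\sum_k\lambda(i/L-k)\,z_k,\qquad s_j=\frac1{6c}\sum_{i<j}(t-\psi_i).$$
Then $\|s_j\|\le1$.

Let $\mathcal G$ be the event that $|z_k|\le R$ for all $k$. Its complement has measure at most $2(R+1)e^{-R^2/2}$. On $\mathcal G$, the last term of $\psi_i$ is at most $\Delta/4$ in absolute value. Also, for $kL\le i<(k+1)L$,
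$$\psi_{i+1}-\psi_i=\frac{\Delta+\tau(z_{k+2}-z_{k-1})}L\in\Big[\frac{7\Delta}{8L},\frac{9\Delta}{8L}\Big]. \tag{7}$$
So, on $\mathcal G$, the label $h^\star(x)$ is the number of thresholds $\psi_i$ below $t$. Taking $t$ in the middle half of a gap, or $|t|>5$ for the two extreme classes, verifies Assumption 3 with $\beta=\Omega(c^{-2})$.

For $0\le k\le R$, let the *window* $W_k$ consist of those $t$ whose nearest point among $-4,-4+\Delta,\dots,4$ is $-4+k\Delta$. On $\mathcal G\cap\{t\in W_k\}$, we have $\psi_i<t$ for $i\le(k-1)L$ and $\psi_i>t$ for $i\ge(k+1)L$. The thresholds with $|i-kL|\le L$ involve only $z_{k-2},\dots,z_{k+2}$, and each contains $z_k$ with the same coefficient $\tau$.

*Hiding one window.* Fix $0<k<R$, $t\in W_k$, a pair $(q,a)$, and values of $z_{k\pm1},z_{k\pm2}$ in $[-R,R]$. Regard the label on $\mathcal G$ as a function of $z=z_k\in[-R,R]$. By (7), it changes by one at the points of two arithmetic progressions, which meet at the solution of $\psi_{kL}=t$. Their steps are at most $18R^{-6}$. Continue the progressions to extend the label to a function $y:\mathbb R\to\mathbb Z$.

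Let $b(z)=q\mathbf 1[y(z)\equiv a]-1$. On either progression, $b$ has integral zero over $q$ consecutive steps. Hence it has a primitive $A$ with $\sup|A|\le18qR^{-6}=O(R^{-2})$.

Fix a real, even Schwartz function $\kappa_0$ whose Fourier transform equals $1$ on $[-1,1]$, and put $\kappa(z)=R\kappa_0(Rz)$. Equip the $C^1$ functions that are bounded with bounded derivative with the norm $\sup|w|+\sup|w'|/R$. The operator
$$w\mapsto\kappa*(bw)=\kappa'*(Aw)-\kappa*(Aw')$$
has norm $O(R\sup|A|)=O(1/R)$. A Neumann series therefore solves $w=1-\kappa*(bw)$, with $w=1+O(1/R)$ uniformly. For this $w$,
$$F:=qw\,\mathbf 1[y\equiv a]-1=bw-\kappa*(bw),\qquad|F|\le2q. \tag{8}$$

We claim that $F$ has almost no low-degree part. Let $u_m=\mathsf h_m\Phi'$. The $m$-th Hermite coefficient of $F$ is $\int bw\,(u_m-\kappa*u_m)\,dz$. The Fourier transform of $u_m$ is $(-\mathrm i\omega)^me^{-\omega^2/2}/\sqrt{m!}$. So, for $m<R$, the transform of $u_m-\kappa*u_m$ vanishes on $[-R,R]$, and elsewhere both it and its derivative are at most $e^{-\omega^2/3}$ in modulus.

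The inequality $\|f\|_{L^1(\mathbb R)}\le O(\|\hat f\|_{L^2(\mathbb R)}+\|\hat f'\|_{L^2(\mathbb R)})$ now bounds each such coefficient by $2qe^{-R^2/4}$. Thus
$$\text{the part of }F\text{ of Hermite degree below }R\text{ has norm at most }e^{-R^2/5}. \tag{9}$$

*The data distribution.* Set $w=1$ outside $\mathcal G$ and in the two end windows. Let $\mathcal D$ have density proportional to $qw\,\mathbf 1[h^\star\equiv a]$ relative to $\mathcal D_\varnothing$. By (9), the normalizing constant is $1+O(e^{-R^2/5})$. Hence $\rho=1+O(1/R)$, and each modulus has conditional probability $1/2+O(1/R)$. On $\mathcal G$, the halfspace $\{t<-5\}$ lies in class $0$. It is therefore an $\Omega(1)$-seed for $\theta=5/6$.

Let $\mathcal D_k$ be the measure with density $qw\,\mathbf 1[y\equiv a]$ relative to $\mathcal D_\varnothing$ on the set
$$\{t\in W_k,\ |z_{k'}|\le R\text{ for }|k'-k|\le2\},$$
and density zero elsewhere. Here $y$ and $w$ are computed from the local variables as on $\mathcal G$. Then $\mathcal D_k$ depends only on $v_{k-2},\dots,v_{k+2}$, and $\mathcal D-\sum_k\mathcal D_k$ has total variation norm at most $e^{-R^2/6}$.

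Let $0<k<R$, and let $\chi$ be a query that does not depend on $v_k$. Condition on the other directions. Extend $F$ by zero when $t\notin W_k$ or one of $z_{k\pm1},z_{k\pm2}$ lies outside $[-R,R]$. Apply Lemma 8 to its high-degree part, and use (8), (9) and the Gaussian tail bound for the rest. Except with probability $e^{-4R}$,
$$\Big|\int\chi\,d\mathcal D_k-\int_{t\in W_k}\chi\,d\mathcal D_\varnothing\Big|\le2e^{-2R}. \tag{10}$$

*The oracle.* In round $i$, call window $k$ *open* if $\min\{k,R-k\}\le3i$. Answer a query $\chi$ by
$$\sum_{k\text{ open}}\int\chi\,d\mathcal D_k+\sum_{k\text{ closed}}\int_{t\in W_k}\chi\,d\mathcal D_\varnothing .$$
By induction, the answers through round $i$ depend only on those $v_k$ with $\min\{k,R-k\}\le3i+2$. So a query in round $i+1$ does not depend on $v_k$ for any window $k$ that is closed in that round. By (10) and a union bound, with probability $1-o(1)$ every answer is within $2Re^{-2R}+e^{-R^2/6}\le e^{-R}$ of the truth.

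Let $h$ be the output after at most $R/100$ rounds. Include $\mathbf 1[|t|\le3]\,\chi_h$ in the union bound as a query of one further round. Every window meeting $[-3,3]$ is still closed in that round, so the prescribed answer is at most $1/p$. The accuracy of $h$ is therefore at most
$$1/p+e^{-R}+(1+o(1))\,\mu(|t|>3)<0.01 . \qquad ∎$$
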